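\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newcommand{\cube}{\{0,1\}^n}
\newcommand{\Risk}{\mathsf{R}}
\newcommand{\Sat}{\mathsf{S}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Res}{\mathcal{R}}
\newcommand{\cert}{\operatorname{cert}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Necessary and Sufficient Distributional Assumptions for Robustly Learning Decision Lists against Evasion Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A classifier that stays correct under evasion attacks cannot be learned without assumptions on the input distribution. Gourdeau, Kanade, Kwiatkowska and Worrell showed that a Lipschitz condition is enough: under $\alpha$-log-Lipschitz distributions, $k$-decision lists can be learned from polynomially many examples against an adversary who flips $\log n$ bits. We determine which assumption is actually needed. Our first main result is that, for every fixed $k$, polynomially many examples achieve every inverse-polynomial robust risk \emph{if and only if} two conditions on the marginals of $O(\log n)$ bits hold: short conjunctions are not too unlikely, and long read-once $k$-CNF formulas are not too likely. Our second main result is quantitative. It applies to semirandom sources, which include all $\alpha$-log-Lipschitz distributions and all Bayesian networks with conditional odds at most $\alpha$. For this larger family we lower the degree of the polynomial from roughly $8^k(1+\alpha)^{2k^2}$ to $O((\alpha^k+k^2)\log(2k)\log(4\alpha k))$, even when the training and test distributions differ. A lower bound shows that this degree is optimal for semirandom sources, up to a factor $O(\log^2(2k))$, whenever $\alpha^k\geq k^2$.
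\end{abstract}

\section{Introduction}

In an \emph{evasion attack}, an adversary perturbs a test input so that a trained classifier labels it incorrectly \cite{biggio,szegedy}. We study such attacks on the Boolean hypercube $\cube$, where the adversary has a budget of $\rho$ bit flips. We use the \emph{exact-in-the-ball} notion of robustness \cite{dmm,gkkw21}, under which an attack succeeds if it reaches a point where the hypothesis and the ground truth disagree.

The adversary may move to points that the learner is unlikely ever to see. For this reason, no non-trivial concept class is efficiently robustly learnable under all distributions, even for $\rho=1$ \cite{gkkw21}. Gourdeau, Kanade, Kwiatkowska and Worrell \cite{gkkw22} obtained a positive result by assuming that the distribution is \emph{$\alpha$-log-Lipschitz}, meaning that one bit flip changes the probability of a point by a factor of at most $\alpha$. Their main theorem says that, under this assumption, a $k$-CNF formula that is rarely satisfied can rarely be made true by $\log n$ flips. They deduce that $k$-decision lists are efficiently learnable against this budget.

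A wide gap separates these two results. The Lipschitz condition constrains each of the $2^n$ points. It already fails, for every constant $\alpha$, when the first bit of the input selects between two product distributions with different constant biases for the other bits. It also fails for the uniform distribution on strings of weight $n/2$. This leads to the following question.
\begin{center}
\emph{Under which distributions are decision lists robustly learnable, and at what cost?}
\end{center}

\subsection{Our Contributions}

We strengthen the main theorem of \cite{gkkw22} (Theorem~3 and Corollary~4 there) in both its hypothesis and its bound.

\textbf{A Characterization of the Distributions:}
Call a family of distributions \emph{$k$-dispersed} if every conjunction of $O(\log n)$ literals has probability $n^{-O(1)}$, and every read-once $k$-CNF formula of probability $n^{-O(1)}$ has $O(\log n)$ clauses. Theorem~\ref{thm:char} shows that $k$-decision lists are $\log(n)$-robustly learnable to every inverse-polynomial accuracy, from polynomially many examples, exactly when the family is $k$-dispersed. The condition is necessary even for a computationally unbounded learner that knows the distribution, and it is sufficient for Rivest's algorithm \cite{rivest}. Theorem~\ref{thm:linear} characterizes in the same way the families with sample complexity $\mathrm{poly}(n,2^\rho,1/\eps)$ for all budgets and accuracies. The conditions become strictly stronger as $k$ grows (Proposition~\ref{prop:strict}).

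\textbf{Robust Learning under Semirandom Sources:}
In an \emph{$\alpha$-semirandom source}, each bit is independently fixed to a uniform value with probability $2/(1+\alpha)$, and the remaining bits are then chosen arbitrarily. Theorem~\ref{thm:semi} shows that the robust risk and the standard risk between two $k$-decision lists satisfy
\[
\Risk_\rho(h,c)\leq 8\,(2k)^\rho\,\Risk_0(h,c)^{1/\Lambda},
\qquad \Lambda=100(\alpha^k+k^2)\log(4\alpha k).
\]
The inequality does not involve $n$, and its two sides may be measured under different sources. Every $\alpha$-log-Lipschitz distribution is $\alpha$-semirandom, and the exponent derived in \cite{gkkw22} for that special case is of order $8^k(1+\alpha)^{2k^2}$.

\textbf{A Nearly Matching Lower Bound:}
Theorem~\ref{thm:lower} gives an $\alpha$-semirandom source under which every learner needs $(2^\rho/\eps)^{\Omega(\alpha^k\log(2+\alpha/k))}$ examples. Consider the budget $\log n$ and a constant accuracy. For fixed $\alpha>1$, the optimal exponent of $n$ is then $\alpha^k$ up to a factor $O(\log^2k)$. For fixed $k$ and growing $\alpha$, it is $\Theta(\alpha^k\log\alpha)$.

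\subsection{Related Work}

The closest work is \cite{gkkw22}, which extends the results of \cite{gkkw21} on conjunctions and monotone decision lists. It also proves a lower bound of $2^{\kappa\rho}$, for each $\kappa<2$, under the uniform distribution, and asks for better upper bounds and for lower bounds that involve $k$, $\alpha$ and $\eps$. Gourdeau's thesis \cite{thesis} has sharper upper bounds for $1$-decision lists, $2$-decision lists and monotone lists. All these upper bounds assume the log-Lipschitz condition of Awasthi, Feldman and Kanade \cite{afk}. We take three ideas from \cite{gkkw21,gkkw22}: splitting the error region into $k$-CNF formulas, reducing the width of a formula through a maximal set of disjoint clauses, and proving lower bounds with two indistinguishable targets.

Distributional assumptions can be avoided in other models. One option is to give the learner local equivalence queries \cite{local}. Another is the \emph{constant-in-the-ball} risk, under which every VC class is robustly learnable \cite{mhs}, with sample complexity linear in the VC dimension \cite{hs,montasser}. These results do not cover exact-in-the-ball learning from random examples.

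Our semirandom sources generalize the sources of Santha and Vazirani \cite{sv}, in the spirit of the semirandom graph models of Blum and Spencer \cite{bs}. Heidari and Khardon \cite{hk} study non-robust learning under Bayesian networks with bounded conditional probabilities. Kalavasis, Zadik and Zampetakis \cite{kzz} transfer error bounds for low-degree polynomials between distributions with unbounded density ratio.

Our quantitative bound rests on a switching lemma. H\aa stad's lemma \cite{hastad} requires all but an $O(1/k)$ fraction of the variables to be fixed. Segerlind, Buss and Impagliazzo \cite{sbi} treated restrictions that fix only a small fraction, and Razborov \cite{razborov15} improved their result to give decision trees of depth $2^{O(k)}$. Lovett, Wu and Zhang \cite{lwz} bound the expected number of useful rules of a decision list under such restrictions; see also Rossman \cite{rossman}. We need an exponential tail bound together with the correct base of the exponential in $k$, and Lemma~\ref{lem:switch} supplies both for certificate complexity. Its proof is an encoding argument in the style of Razborov \cite{razborov95}. One step of the encoding is that of \cite{lwz}, and we iterate it by counting trajectories, as in analyses of the Moser--Tardos algorithm \cite{mt}.

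\section{Problem Set Up}

This section fixes the learning model and introduces the distribution families. The three lemmas stated here are routine and are proved in Appendix~\ref{app:prelim}. We write $\log$ for the logarithm to base~$2$.

\subsection{Robust Learning}

Let $B_\rho(x)$ be the set of points within Hamming distance $\rho$ of $x\in\cube$. Rounding $\rho$ down does not change this set, so proofs may assume that $\rho$ is an integer. The robust risk of a hypothesis $h$ for a target $c$ under a distribution $D$ is
\[
\Risk^D_\rho(h,c)=\Pr_{x\sim D}\big(\exists z\in B_\rho(x):h(z)\neq c(z)\big).
\]
Thus $\Risk_0^D$ is the standard risk. For a formula $\varphi$, the mass of the \emph{$\rho$-expansion} of its satisfying assignments is
\[
\Sat^D_\rho(\varphi)=\Pr_{x\sim D}\big(\exists z\in B_\rho(x):z\models\varphi\big).
\]
We omit $D$ when it is clear. The learner receives independent examples $(x,c(x))$ with $x\sim D$.

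\begin{definition}
For a given $k$, the sample complexity $m_D(\rho,\eps)$ is the least integer $m\geq1$ such that some algorithm, given $m$ examples labelled by any $k$-decision list $c$, outputs $h$ with $\Risk^D_\rho(h,c)<\eps$ with probability at least $2/3$. It is infinite if there is no such $m$. The algorithm may be randomized, may depend on $D$, and may output any Boolean function.
\end{definition}

\subsection{Concept Classes and Distribution Families}

A \emph{term} is a conjunction, and a \emph{clause} a disjunction, of literals on distinct variables. A $k$-CNF formula is a conjunction of clauses with at most $k$ literals each. It is \emph{read-once} if its clauses are non-empty and no two share a variable. An \emph{implicant} of a formula is a term that implies it.

A \emph{$k$-decision list} is a sequence $(K_1,v_1),\dots,(K_r,v_r)$, where each $K_i$ is a term with at most $k$ literals, $v_i\in\{0,1\}$, and $K_r$ is the empty term. Its value at $x$ is the $v_i$ of the first term that $x$ satisfies. We denote the class by $k$-DL. It contains all $k$-CNF formulas and the constant function $\mathbf 0$. There are at most $R:=(2n+1)^k$ terms with at most $k$ literals, so we may assume $r\leq R$. Rivest's algorithm \cite{rivest} finds a list consistent with a sample in time polynomial in $R$ and the sample size.

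\begin{lemma}[Occam's razor \cite{occam}]
\label{lem:occam}
Let $c\in k$-DL and $m\geq\eps_0^{-1}(R\ln(2R+1)+\ln(1/\delta))$. Under any $D$, with probability at least $1-\delta$, every $h\in k$-DL consistent with $m$ examples has $\Risk^D_0(h,c)<\eps_0$.
\end{lemma}

\begin{lemma}
\label{lem:two}
If a $k$-CNF formula $\varphi$ has $\Sat^D_\rho(\varphi)\geq2\eps$, then $m_D(\rho,\eps)\geq 1/(3\,\Sat^D_0(\varphi))$.
\end{lemma}

A \emph{family} $\D$ consists of a set $\D_n$ of distributions on $\cube$ for each $n\geq2$. For a distribution $D$, a width $k$ and a real $s\geq0$, put
\begin{align*}
L_D(s)&=\max\{\log(1/\Sat^D_0(T)) : T\text{ is a term with at most }s\text{ literals}\},\\
M_D(s)&=\max\{\text{number of clauses of }\psi:\psi\text{ is a read-once $k$-CNF with }\Sat^D_0(\psi)\geq2^{-s}\}.
\end{align*}
Both functions are non-decreasing, and $L_D(0)=0$.

\begin{definition}
A family $\D$ is \emph{$k$-dispersed} if for every $a\geq1$ there is a $b$ such that, for all sufficiently large $n$ and all $D\in\D_n$,
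\[
L_D(a\log n)\leq b\log n\qquad\text{and}\qquad M_D(a\log n)\leq b\log n.
\]
It is \emph{linearly $k$-dispersed} if there is a $C$ such that $L_D(s)\leq Cs$ and $M_D(s)\leq Cs$ for all $n\geq2$, $D\in\D_n$ and $s\geq\log n$.
\end{definition}

Deleting clauses can only make a formula more likely. Hence, for given $a$ and $b$, dispersion is a condition on the marginals of $O(\log n)$ bits. The uniform distribution on strings of weight $\lfloor n/2\rfloor$ is $k$-dispersed for every $k$, and so are $\omega(\log n)$-wise uniform distributions (see Appendix~\ref{app:families}).

A \emph{restriction} is a string $\pi\in\{0,1,*\}^n$, and $\dom\pi$ is its set of non-star coordinates. A point \emph{extends} $\pi$ if it agrees with $\pi$ on $\dom\pi$. For $0<\eta\leq1/2$, the random restriction $\Res_\eta$ has independent coordinates, equal to $0$, $1$ and $*$ with probabilities $\eta$, $\eta$ and $1-2\eta$.

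\begin{definition}
Let $\alpha\geq1$ and $\eta=1/(1+\alpha)$. A distribution $D$ on $\cube$ is
\begin{enumerate}[(i)]
\item \emph{$\alpha$-log-Lipschitz} if $D(x)\leq\alpha D(x')$ whenever $x$ and $x'$ differ in one bit;
\item an \emph{$\alpha$-Santha--Vazirani source} if $\Pr(x_i=1\mid x_1,\dots,x_{i-1})$ always lies in $[\eta,1-\eta]$;
\item an \emph{$\alpha$-semirandom source} if there is a coupling of $\pi\sim\Res_\eta$ and $x\sim D$ in which $x$ always extends $\pi$.
\end{enumerate}
\end{definition}

\begin{lemma}
\label{lem:incl}
Condition (i) implies (ii), and (ii) implies (iii). For fixed $\alpha$ and $k$, the $\alpha$-semirandom sources form a linearly $k$-dispersed family.
\end{lemma}

Condition (iii) does not depend on the order of the coordinates. It therefore covers every Bayesian network, of any degree, whose conditional probabilities lie in $[\eta,1-\eta]$.

\section{The Distributions under which $k$-CNF Formulas Have Small Expansion}
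\label{sec:char}

In this section we prove that dispersion, small expansion of $k$-CNF formulas and robust learnability of decision lists are the same property of a family.

\begin{theorem}
\label{thm:char}
Fix $k\geq1$ and a family $\D$. The following are equivalent, where each of (b)--(d) is preceded by ``for every $a\geq1$ there is a $b$ such that, for all sufficiently large $n$ and all $D\in\D_n$''.
\begin{enumerate}[(a)]
\item $\D$ is $k$-dispersed.
\item Every $k$-CNF formula $\varphi$ with $\Sat_0(\varphi)<n^{-b}$ has $\Sat_{a\log n}(\varphi)<n^{-a}$.
\item For all $c\in k$-DL and $0<\delta<1$, with probability at least $1-\delta$, every $h\in k$-DL consistent with $\lceil n^b\log(2/\delta)\rceil$ examples has $\Risk_{a\log n}(h,c)<n^{-a}$.
\item $m_D(\log n,n^{-a})\leq n^b$.
\end{enumerate}
\end{theorem}

The budget is $\log n$ in (d) and $a\log n$ in (c). So if some learner withstands $\log n$ flips, then Rivest's algorithm withstands every constant multiple of $\log n$. The next theorem treats all budgets and accuracies at once.

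\begin{theorem}
\label{thm:linear}
Fix $k\geq1$ and a family $\D$, and write $Q=n2^\rho/\eps$. The following are equivalent, where each of (b)--(d) is preceded by ``there is a $C$ such that, for all $n\geq2$, $D\in\D_n$, $\rho\geq0$ and $0<\eps<1$''.
\begin{enumerate}[(a)]
\item $\D$ is linearly $k$-dispersed.
\item Every $k$-CNF formula $\varphi$ with $\Sat_0(\varphi)<Q^{-C}$ has $\Sat_\rho(\varphi)<\eps$.
\item For all $c\in k$-DL and $0<\delta<1$, with probability at least $1-\delta$, every $h\in k$-DL consistent with $\lceil Q^C\log(2/\delta)\rceil$ examples has $\Risk_\rho(h,c)<\eps$.
\item $m_D(\rho,\eps)\leq Q^C$.
\end{enumerate}
\end{theorem}

Theorem~3 and Corollary~4 of \cite{gkkw22} correspond to statements (b) and (c) for the log-Lipschitz family and $\rho=\log n$. Efficient $\log(n)$-robust learnability in the sense of \cite{gkkw22} asks for a sample size polynomial in $n$, $1/\eps$ and $1/\delta$. By the two theorems, it follows from linear dispersion and implies dispersion. It differs from Theorem~\ref{thm:char}(c) only in requiring one polynomial to serve for all accuracies.

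We need three lemmas. The first two give sufficiency, and show that a formula with a large expansion has a short implicant. The proof in \cite{gkkw22} uses concentration bounds that rely on the conditional distributions of $D$. We have no control over those, and use a random subformula instead.

\begin{lemma}
\label{lem:readonce}
Let $D$ be any distribution and let $s\geq\max\{1,\rho\}$. A read-once $k$-CNF formula $\psi$ with $\Sat_\rho(\psi)\geq2^{-s}$ has at most $4s+2M_D(3s)$ clauses.
\end{lemma}

\begin{proof}
Suppose that $\psi$ has $N>4s$ clauses, and let $\psi'$ consist of $\lfloor N/2\rfloor$ of them chosen uniformly at random. The clauses are disjoint, so a point in the $\rho$-expansion of $\psi$ falsifies $j\leq\rho<N/4$ of them. That point satisfies $\psi'$ with probability
\[
\prod_{i=0}^{j-1}\frac{\lceil N/2\rceil-i}{N-i}\geq4^{-j}\geq2^{-2s}.
\]
By averaging, some $\psi'$ has $\Sat_0(\psi')\geq2^{-3s}$. Hence $N\leq2M_D(3s)+1$.
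\end{proof}

\begin{lemma}
\label{lem:implicant}
Let $D$ be any distribution. Put $g(s)=s+k(4s+2M_D(3s))$, and let $g^j$ be the $j$-fold iterate of $g$. If $s\geq\max\{1,\rho\}$, then every $k$-CNF formula $\varphi$ with $\Sat_\rho(\varphi)\geq2^{-s}$ has an implicant with at most $g^k(s)$ literals. In particular,
\begin{equation}
\label{eq:suff}
\Sat_0(\varphi)\geq2^{-L_D(g^k(s))}.
\end{equation}
\end{lemma}

\begin{proof}
We use the width reduction of \cite{gkkw22}.

\emph{Induction hypothesis.} For $0\leq j\leq k$ and every $s\geq\max\{1,\rho\}$, a $j$-CNF formula $\varphi$ with $\Sat_\rho(\varphi)\geq2^{-s}$ has an implicant with at most $g^j(s)-s$ literals. Note that such a formula is satisfiable, so it has no empty clause.

\emph{Base case.} For $j=0$ the formula has no clauses, and the empty term is an implicant.

\emph{Inductive step.} Let $\psi$ be a maximal set of pairwise variable-disjoint clauses of $\varphi$, and let $V$ be its set of variables. We have $\Sat_\rho(\psi)\geq\Sat_\rho(\varphi)$, so Lemma~\ref{lem:readonce} gives $|V|\leq g(s)-s$.

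For $y\in\{0,1\}^V$, let $\varphi_y$ be the result of substituting $y$ into $\varphi$. We regard it as a formula on $\cube$ that ignores $V$. By maximality every clause of $\varphi$ meets $V$, so $\varphi_y$ is a $(j-1)$-CNF formula. Every satisfying assignment of $\varphi$ satisfies some $\varphi_y$. By the union bound, there is a $y$ with
\[
\Sat_\rho(\varphi_y)\geq2^{-s-|V|}\geq2^{-g(s)}.
\]
This $\varphi_y$ has an implicant with at most $g^j(s)-g(s)$ literals, and we may delete from it any literals on $V$. Adding the $|V|$ literals that describe $y$ gives the required implicant of $\varphi$.
\end{proof}

The third lemma gives necessity. From a likely read-once formula, the adversary can reach many disjoint events. Learnability forces each of them to have noticeable probability, so there cannot be too many.

\begin{lemma}
\label{lem:nec}
Let $D$ be any distribution, $\rho\geq k$ an integer and $s\geq0$. Put $r=\lfloor\rho/k\rfloor$ and $u=\log(3m_D(\rho,2^{-s-1}))$. Then
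\begin{enumerate}[(i)]
\item for every integer $\ell\geq0$ with $L_D(\ell)\leq s$, we have $L_D(\ell+\rho)\leq u$;
\item $M_D(s)\leq r\,2^{u/r}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume that $u$ is finite. By Lemma~\ref{lem:two}, every $k$-CNF formula $\varphi$ satisfies
\begin{equation}
\label{eq:nec}
\Sat_\rho(\varphi)\geq2^{-s}\quad\Longrightarrow\quad\Sat_0(\varphi)\geq2^{-u}.
\end{equation}

(i) Let $T$ be a term with at most $\ell+\rho$ literals. Deleting at most $\rho$ of them leaves a term $T'$ with at most $\ell$ literals. Then $\Sat_\rho(T)\geq\Sat_0(T')\geq2^{-s}$, and \eqref{eq:nec} applies to the $1$-CNF formula $T$.

(ii) Let $\psi$ be a read-once $k$-CNF formula with $N$ clauses and $\Sat_0(\psi)\geq2^{-s}$. Since $u>0$, we may assume $N\geq r$. For a set $I$ of $r$ clauses, let $\psi_I$ state that the clauses in $I$ are false and all other clauses of $\psi$ are true. This is again a read-once $k$-CNF formula.

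A point that satisfies $\psi$ can be made to satisfy $\psi_I$ with at most $kr\leq\rho$ flips. So $\Sat_\rho(\psi_I)\geq2^{-s}$, and \eqref{eq:nec} gives $\Sat_0(\psi_I)\geq2^{-u}$. The formulas $\psi_I$ are mutually exclusive. Therefore $(N/r)^r\leq\binom Nr\leq2^u$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:char} and~\ref{thm:linear}]
We prove the same cycle of implications for both theorems.

\emph{(a) implies (b).} For Theorem~\ref{thm:char}, take $s=a\log n$. By dispersion, $g$ and $L_D$ map arguments that are $O(\log n)$ to values that are $O(\log n)$, uniformly over $\D_n$. Since $k$ is fixed, $L_D(g^k(s))=O(\log n)$, and \eqref{eq:suff} gives (b).

For Theorem~\ref{thm:linear}, take $s=\log Q$, which is at least each of $\log n$, $\rho$ and $\log(1/\eps)$. If $C_0$ is the dispersion constant, then $L_D(g^k(s))\leq C_0(1+4k+6kC_0)^k s$. Again \eqref{eq:suff} gives (b).

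\emph{(b) implies (c).} Let $c$ and $h$ have terms $K_i$ and $K'_j$. As in \cite{gkkw22}, the set where they disagree is the union, over at most $R^2$ pairs $(i,j)$ with different output values, of the $k$-CNF formulas
\[
\varphi_{ij}=K_i\wedge K'_j\wedge\bigwedge_{i'<i}\neg K_{i'}\wedge\bigwedge_{j'<j}\neg K'_{j'}.
\]
Thus $\Sat_0(\varphi_{ij})\leq\Risk_0(h,c)$ and $\Risk_\rho(h,c)\leq\sum\Sat_\rho(\varphi_{ij})$. We have $R^2\leq n^{6k}$. Apply (b) with $a+6k$ in place of $a$, or with $\eps/n^{6k}$ in place of $\eps$. It follows that a standard risk below $n^{-O(1)}$, respectively $Q^{-O(1)}$, ensures the robust risk claimed in (c). Lemma~\ref{lem:occam} gives the sample size.

\emph{(c) implies (d).} Run Rivest's algorithm with $\delta=1/3$.

\emph{(d) implies (a).} For Theorem~\ref{thm:char}, apply Lemma~\ref{lem:nec} with $\rho=\lfloor\log n\rfloor$ and $s=a\log n$. Since $2^{-s-1}\geq n^{-(a+1)}$, statement (d) gives a constant $b'=b'(a)$ with $u\leq b'\log n$ for large $n$.

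Starting from $L_D(0)=0$ and applying part (i) repeatedly, we get $L_D(j\rho)=O(\log n)$ for every fixed integer $j$. For large $n$ we also have $r\geq(\log n)/(2k)$, so part (ii) gives $M_D(a\log n)\leq2^{2kb'}\log n$. All constants are uniform over $\D_n$, so $\D$ is $k$-dispersed.

For Theorem~\ref{thm:linear}, let $s\geq\log n\geq1$ and take $\rho=k\lceil s\rceil$, so that $s\leq r\leq2s$. Statement (d) gives
\[
u\leq\log3+C(\log n+\rho+s+1)\leq C's,\qquad C'=2+(2k+3)C.
\]
Part (i) with $\ell=0$ gives $L_D(s)\leq C's$, and part (ii) gives $M_D(s)\leq2^{C'+1}s$.
\end{proof}

One might hope for a single condition that is necessary and sufficient at every width. The next result, proved in Appendix~\ref{app:strict}, rules this out.

\begin{proposition}
\label{prop:strict}
For every $k\geq1$ there is a linearly $k$-dispersed family under which learning $(k+1)$-decision lists to robust risk below $1/4$, against a single bit flip, takes $2^{\Omega(n/k)}$ examples.
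\end{proposition}

\section{The $\rho$-Expansion of the Error Region under Semirandom Sources}
\label{sec:semi}

For semirandom sources, each of the $k$ iterations in Lemma~\ref{lem:implicant} costs a factor exponential in $k$. The resulting degree is exponential in $k^2$, as in \cite{gkkw22}. In this section we avoid the induction on the width.

\begin{theorem}
\label{thm:semi}
Let $D$ and $D'$ be $\alpha$-semirandom sources on $\cube$, and let $\Lambda=100(\alpha^k+k^2)\log(4\alpha k)$. For all $c,h\in k$-DL and $\rho\geq0$,
\[
\Risk^{D'}_\rho(h,c)\leq8\,(2k)^\rho\,\Risk^D_0(h,c)^{1/\Lambda}.
\]
In particular, $\Sat^{D'}_\rho(\varphi)\leq8(2k)^\rho\,\Sat^D_0(\varphi)^{1/\Lambda}$ for every $k$-CNF formula $\varphi$.
\end{theorem}

\begin{corollary}
\label{cor:semi}
Suppose that Rivest's algorithm is given at least
\[
\left(\frac{8(2k)^\rho}{\eps}\right)^{\Lambda}\Big(R\ln(2R+1)+\ln\frac1\delta\Big)
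\]
examples from an $\alpha$-semirandom source, labelled by $c\in k$-DL. With probability at least $1-\delta$, its output $h$ has $\Risk^{D'}_\rho(h,c)<\eps$ for all $\alpha$-semirandom sources $D'$ simultaneously.
\end{corollary}

The corollary follows from the theorem and Lemma~\ref{lem:occam} with $\eps_0=(\eps/(8(2k)^\rho))^\Lambda$. Neither statement requires $k$ or $\alpha$ to be constant.

The proof of the theorem uses the following notion. For a Boolean function $f$ and a restriction $\sigma$, let $\cert(f,\sigma)$ be the certificate complexity of the restricted function. This is the least $t$ with the following property: for every $z$ extending $\sigma$, there is a set $V$ of at most $t$ variables such that $f(y)=f(z)$ whenever $y$ extends $\sigma$ and agrees with $z$ on $V$.

\begin{lemma}[Switching lemma]
\label{lem:switch}
Let $0<\theta<1/2$ and $\beta=(1-\theta)/\theta$. For every $f\in k$-DL and every integer $m\geq1$,
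\[
\Pr_{\sigma\sim\Res_\theta}\Big(\cert(f,\sigma)>(16\beta^k+33k^2)\,m\Big)\leq2^{-m}.
\]
\end{lemma}

The usual encoding argument maps each bad restriction to one much more likely restriction. That gains nothing when stars are common. We instead map each bad restriction to \emph{many} others. A long certificate is needed only if there is a long sequence of terms to falsify. Any $m$ mutually consistent terms of this sequence can be satisfied together and then recovered one at a time. The number of such choices pays for the cost $\beta^k$ of each recovery step.

\begin{proof}
Let $K_1,\dots,K_r$ be the terms of $f$, and let $w(\tau)$ be the probability of the restriction $\tau$ under $\Res_\theta$.

\emph{Step 1: walks on restrictions.}
Let $K(\tau)$ be the first term of the list all of whose literals are set to true by $\tau$. It exists because $K_r$ is empty. Write $\tau\to\tau'$ if $\tau'$ is obtained from $\tau$ by replacing some of the variables of $K(\tau)$, possibly none, by stars. Each replacement multiplies the weight by $(1-2\theta)/\theta=\beta-1$. Hence
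\[
\sum_{\tau':\,\tau\to\tau'}w(\tau')=\beta^{|K(\tau)|}w(\tau)\leq\beta^kw(\tau).
\]
Let $W(\sigma)$ be the number of walks $\tau_0\to\tau_1\to\dots\to\tau_m$ with $\tau_m=\sigma$. Applying the last inequality $m$ times gives
\begin{equation}
\label{eq:walks}
\sum_\sigma w(\sigma)W(\sigma)\leq\beta^{km}.
\end{equation}
By Markov's inequality, it suffices to show that $W(\sigma)\geq(2\beta^k)^m$ whenever $\cert(f,\sigma)>(16\beta^k+33k^2)m$. Fix such a $\sigma$, and fix an extension $z$ of $\sigma$ that has no certificate of size at most $(16\beta^k+33k^2)m$.

\emph{Step 2: a long sequence of terms.}
Let $K_i$ be the first term that $z$ satisfies. Say that a variable \emph{blocks} a term if the term contains a literal on that variable which is false at $z$. Each of $K_1,\dots,K_{i-1}$ is blocked by some variable.

Put $V_0=\emptyset$. For $t=1,2,\dots$, let $J_t$ be the first of $K_1,\dots,K_{i-1}$ that is blocked by no variable in $\dom\sigma\cup V_{t-1}$, and stop if there is none. Form $V_t$ by adding to $V_{t-1}$
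\begin{itemize}
\item one variable that blocks $J_t$, and
\item every variable that blocks $k$ of the terms $J_1,\dots,J_t$.
\end{itemize}
This produces distinct terms $J_1,\dots,J_N$, in the order of the list.

A variable in $V_t$ blocks none of $J_{t+1},\dots,J_N$. So every variable blocks at most $k$ of the $N$ terms. These terms have at most $kN$ literals in total, so at most $N$ variables block $k$ of them. Hence $|V_N|\leq2N$.

At the end, each term before $K_i$ is blocked by a variable in $\dom\sigma\cup V_N$. Thus $V_N$ together with the variables of $K_i$ is a certificate for $z$, of size at most $2N+k$. By the choice of $z$,
\begin{equation}
\label{eq:long}
N>(8\beta^k+16k^2)\,m.
\end{equation}

\emph{Step 3: many consistent subsets.}
Form a graph on $\{1,\dots,N\}$ by joining $s$ and $t$ if $J_s$ and $J_t$ contain opposite literals. The variable of these literals occurs in one of the two terms and blocks the other. Each term has at most $k$ variables, and each variable blocks at most $k$ terms. So the graph has at most $k^2N$ edges, and at least $N/2$ vertices have degree less than $4k^2$.

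Choose $m$ pairwise non-adjacent vertices from these, one at a time. Each choice excludes at most $4k^2$ vertices, itself included. By \eqref{eq:long}, at least $N/2-4k^2m\geq N/4$ vertices are available at every step. The number of independent sets of size $m$ is therefore at least
\[
\frac{(N/4)^m}{m!}\geq\Big(\frac N{4m}\Big)^m\geq(2\beta^k)^m.
\]

\emph{Step 4: each independent set gives its own walk.}
For an independent set $I$, let $\sigma_I$ be obtained from $\sigma$ by setting to true all literals of the terms $J_s$ with $s\in I$. These settings agree with one another because $I$ is independent. They agree with $\sigma$ because $z$ extends $\sigma$ and no variable in $\dom\sigma$ blocks any $J_s$.

Suppose that $I\neq\emptyset$ and let $t=\min I$. We claim that $K(\sigma_I)=J_t$. No variable in $\dom\sigma\cup V_{t-1}$ blocks a term $J_s$ with $s\geq t$. So on each such variable, $\sigma_I$ is either a star or equal to $z$. Every term of the list before $J_t$ is blocked by one of these variables, and hence has a literal that $\sigma_I$ does not set to true. All literals of $J_t$ are set to true, and the claim follows.

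The restriction $\sigma_{I\setminus\{t\}}$ is obtained from $\sigma_I$ by replacing some variables of $J_t$ by stars. By the claim, $\sigma_I\to\sigma_{I\setminus\{t\}}$. If $|I|=m$, removing the elements of $I$ in increasing order thus gives a walk of length $m$ from $\sigma_I$ to $\sigma_\emptyset=\sigma$. The terms $K(\tau_0),\dots,K(\tau_{m-1})$ along this walk are exactly the $J_s$ with $s\in I$, so the walk determines $I$. By Step~3, $W(\sigma)\geq(2\beta^k)^m$.
\end{proof}

We can now prove Theorem~\ref{thm:semi}. We erase a $1/(2k)$ fraction of the bits that the source has fixed at random. With some probability this erases all those that the adversary flips, and the remaining restriction has an extension in the error region. By Lemma~\ref{lem:switch}, a few more bits then force an error. Restoring the erased bits supplies them with some probability, and in that case an error occurs however the source fills in the rest.

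\begin{proof}[Proof of Theorem~\ref{thm:semi}]
Let $\Delta=\{z:h(z)\neq c(z)\}$, which we may assume is non-empty. Put
\[
\eta=\frac1{1+\alpha},\qquad\gamma=\frac1{2k},\qquad\theta=(1-\gamma)\eta,\qquad
\beta=\frac{1-\theta}\theta=\frac{\alpha+\gamma}{1-\gamma}\leq\alpha\,\frac{1+\gamma}{1-\gamma}.
\]
The quantity $k\ln\frac{1+\gamma}{1-\gamma}=1+\gamma^2/3+\gamma^4/5+\cdots$ is largest at $k=1$, where it equals $\ln3$. Hence $\beta^k\leq3\alpha^k$, and
\[
16\beta^k+33k^2\leq B:=48(\alpha^k+k^2).
\]
Draw $\pi\sim\Res_\eta$, and obtain $\sigma$ by replacing each coordinate by a star independently with probability $\gamma$. Then $\sigma\sim\Res_\theta$. Let $p>0$ be the probability that some extension of $\sigma$ lies in $\Delta$. Let $q$ be the probability that every extension of $\pi$ lies in $\Delta$.

\emph{Erasing.}
Couple $\pi$ with an extension $x\sim D'$, and make the erasures independently of $(\pi,x)$. If some $z\in\Delta$ lies in $B_\rho(x)$, then $z$ disagrees with $\pi$ on at most $\rho$ coordinates of $\dom\pi$. All of them are erased with probability at least $\gamma^\rho$, and then $z$ extends $\sigma$. Thus
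\begin{equation}
\label{eq:erase}
p\geq(2k)^{-\rho}\,\Risk^{D'}_\rho(h,c).
\end{equation}

\emph{Switching.}
Let $m=\lceil\log(4/p)\rceil\leq\log(8/p)$, and apply Lemma~\ref{lem:switch} to $c$ and to $h$. With probability at least $p-2\cdot2^{-m}\geq p/2$, the restriction $\sigma$ has an extension $z\in\Delta$ and both $\cert(c,\sigma)$ and $\cert(h,\sigma)$ are at most $Bm$. For each such $\sigma$, fix $z$ and combine its two certificates. We obtain a set $V$ of at most $2Bm$ stars of $\sigma$ such that every extension of $\sigma$ agreeing with $z$ on $V$ lies in $\Delta$.

\emph{Restoring.}
The pairs $(\pi_i,\sigma_i)$ are independent. So, given $\sigma$, the coordinates of $\pi$ are independent. At a star of $\sigma$, the restriction $\pi$ takes each of the values $0$ and $1$ with probability
\[
\frac{\gamma\eta}{1-2\theta}\geq\gamma\eta\geq\frac1{4\alpha k}.
\]
If $\pi$ equals $z$ on $V$, then every extension of $\pi$ lies in $\Delta$. Therefore
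\begin{equation}
\label{eq:restore}
q\geq\frac p2\,(4\alpha k)^{-2Bm}\geq\Big(\frac p8\Big)^{1+2B\log(4\alpha k)}\geq\Big(\frac p8\Big)^\Lambda.
\end{equation}
Finally, a sample from $D$ can also be coupled so as to extend a sample from $\Res_\eta$, which gives $\Risk^D_0(h,c)\geq q$. Together with \eqref{eq:erase} and \eqref{eq:restore}, this proves the inequality. For the statement about formulas, take $c=\varphi$ and $h=\mathbf0$.
\end{proof}

\section{A Sample Complexity Lower Bound for Semirandom Sources}
\label{sec:lower}

In this section we show that the factor $\alpha^k$ in $\Lambda$ cannot be avoided by any learner. This holds for a single known Santha--Vazirani source, used for both training and testing.

The first bit of the source selects the bias of all other bits. When it is $0$, a long conjunction of clauses is nearly satisfied. When it is $1$, the same conjunction is very unlikely to hold. The target requires both the conjunction and a first bit equal to $1$. Its positive points are thus rare in the sample but easy for the adversary to reach.

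\begin{theorem}
\label{thm:lower}
Let $k,\rho\geq1$ be integers, $\alpha\geq1$, $0<\eps\leq1/8$ and $n\geq1+k(1+\alpha)^k(\rho+\log(1/\eps))$. There is an $\alpha$-Santha--Vazirani source $D$ on $\cube$ such that
\[
m_D(\rho,\eps)\geq\frac23\Big(\frac{2^\rho}{8\eps}\Big)^{\Gamma},
\qquad\Gamma=\frac{\alpha^k}6\max\Big\{1,\log\frac\alpha k\Big\}.
\]
\end{theorem}

\begin{proof}
Let $\eta=1/(1+\alpha)$, so that $\eta^k\leq1/2$. Under $D$, the bit $x_1$ is uniform and the other bits are independent given $x_1$. Each of them is $0$ with probability $\eta$ if $x_1=0$, and with probability $1-\eta$ if $x_1=1$. Put
\[
N_1=\Big\lfloor\frac{\rho}{2\eta^k}\Big\rfloor\geq1,\qquad
N_2=\Big\lfloor\frac{\log(1/(8\eps))}{2\eta^k}\Big\rfloor,\qquad N=N_1+N_2.
\]
Let $\varphi=x_1\wedge C_1\wedge\dots\wedge C_N$, where the $C_j$ are disjoint clauses of $k$ positive literals from $x_2,\dots,x_n$. The assumption on $n$ leaves enough variables for this.

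Given $x_1=0$, the clauses are false independently with probability $\eta^k$. By Markov's inequality, with probability at least $1/2$, at most $\rho-1$ of the first $N_1$ clauses are false. Since $1-t\geq4^{-t}$ for $0\leq t\leq1/2$, the other $N_2$ clauses are all true with probability at least $4^{-\eta^kN_2}\geq8\eps$. When both events occur, the adversary satisfies $\varphi$ by flipping $x_1$ and one bit of each false clause. Hence
\[
\Sat_\rho(\varphi)\geq\tfrac12\cdot\tfrac12\cdot8\eps=2\eps.
\]

On the other hand, $\Sat_0(\varphi)=\frac12q^N$ with $q=1-(1-\eta)^k$. Lemma~\ref{lem:two} gives $m_D(\rho,\eps)\geq\frac23q^{-N}$. Since $N\geq1$, we have $3N\geq N+2$, and so
\[
N\geq\frac{1}{6\eta^k}\log\frac{2^\rho}{8\eps}.
\]
It remains to check that $\eta^{-k}\log(1/q)\geq6\Gamma$. From $\log(1/q)\geq(1-\eta)^k$ we get $\eta^{-k}\log(1/q)\geq\alpha^k$. From $\eta^{-k}\geq\alpha^k$ and $q\leq k\eta\leq k/\alpha$ we get $\eta^{-k}\log(1/q)\geq\alpha^k\log(\alpha/k)$.
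\end{proof}

To compare this with Corollary~\ref{cor:semi}, note that $\log(4\alpha k)\leq3\log(2k)\max\{1,\log(\alpha/k)\}$. If $\alpha^k\geq k^2$, it follows that $\Lambda=O(\Gamma\log(2k))$ with an absolute constant. The exponent of $1/\eps$ in the corollary is then optimal up to a factor $O(\log(2k))$, and the exponent of $2^\rho$ up to a factor $O(\log^2(2k))$. The latter also holds for the exponent of $n$ when $\rho=\log n$, since the factor $R\ln(2R+1)$ adds only $O(k)$ to it.

\begin{remark}
For fixed $\alpha>1$, the bound is doubly exponential in $k$ already for $\rho=1$ and $\eps=1/8$. Flipping $x_1$ can change the probability of a point under $D$ by a factor $\alpha^{n-1}$. The optimality statement therefore concerns Santha--Vazirani and semirandom sources, and we do not claim it for log-Lipschitz distributions.
\end{remark}

\section{Conclusion}

Whether $k$-decision lists can be learned against a logarithmic budget, at inverse-polynomial accuracy, is decided by the marginals of the input distribution on $O(\log n)$ bits. When these marginals are dispersed, every consistent proper learner succeeds. When they are not, no learner does. For semirandom sources we have also located the degree of the sample complexity up to a factor $O(\log^2(2k))$ when $\alpha^k\geq k^2$, by means of a switching lemma for restrictions that leave many variables free.

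The two logarithmic factors come from the erasing and restoring steps, and we do not know whether the degree is $\Theta(\alpha^k)$ for fixed $\alpha>1$. Smaller budgets raise a second question. Lemma~\ref{lem:nec}(ii) is too weak to give dispersion when $\rho=o(\log n)$, and a characterization in that range would be of interest.

\appendix

\section{Preliminaries}
\label{app:prelim}

\subsection{Two Facts about Learning}

\begin{proof}[Proof of Lemma~\ref{lem:occam}]
A list has at most $R$ entries, and each entry is one of at most $2R$ pairs. So $k$-DL contains at most $(2R+1)^R$ functions. A function with standard risk at least $\eps_0$ is consistent with the sample with probability at most $e^{-\eps_0m}$. The union bound gives the result.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:two}]
At a satisfying assignment of $\varphi$, any hypothesis $h$ disagrees with $\varphi$ or with $\mathbf0$. Hence
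\[
\Risk_\rho(h,\varphi)+\Risk_\rho(h,\mathbf0)\geq\Sat_\rho(\varphi)\geq2\eps,
\]
and no hypothesis has robust risk below $\eps$ for both targets. Run a successful $m$-sample learner on the two targets, with the same points and the same random bits. Both runs succeed with probability at least $1/3$, and in that case their outputs differ. The outputs can differ only if some sample point satisfies $\varphi$. This has probability at most $m\,\Sat_0(\varphi)$, so $m\,\Sat_0(\varphi)\geq1/3$.
\end{proof}

\subsection{Distribution Families}
\label{app:families}

\begin{proof}[Proof of Lemma~\ref{lem:incl}]
Suppose that $D$ is $\alpha$-log-Lipschitz, and fix $x_1,\dots,x_{i-1}$. Pair the completions that differ only in bit $i$. The two probabilities in each pair are within a factor $\alpha$ of each other. The same then holds for the conditional probabilities of $x_i=0$ and $x_i=1$, which gives (ii).

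Suppose that (ii) holds. Generate $(\pi_i,x_i)$ for $i=1,\dots,n$ in turn, and let $p_i=\Pr_D(x_i=1\mid x_1,\dots,x_{i-1})$. Draw $\pi_i$ as in $\Res_\eta$, independently of the past. If $\pi_i\neq*$, set $x_i=\pi_i$. Otherwise $\eta<1/2$, and we set $x_i=1$ with probability $(p_i-\eta)/(1-2\eta)\in[0,1]$. Given the past, $x_i=1$ has probability $p_i$. So $x\sim D$, which gives (iii).

Finally, suppose that (iii) holds. A term with $\ell$ literals is made true by $\pi$ with probability $\eta^\ell$, so $L_D(s)\leq s\log(1+\alpha)$. The $N$ clauses of a read-once $k$-CNF formula are made false by $\pi$ independently, each with probability at least $\eta^k$. The formula therefore has probability at most $\exp(-\eta^kN)$ under $D$, and $M_D(s)\leq(1+\alpha)^ks$.
\end{proof}

We also verify the two examples of dispersed families. Suppose that, for each constant $A$ and all large $n$, every pattern on $t\leq A\log n$ coordinates has probability within a factor $2$ of $2^{-t}$. This holds for $\omega(\log n)$-wise uniform distributions. It also holds for the uniform distribution on strings of weight $\lfloor n/2\rfloor$, where the probability is $2^{-t}(1+O(t^2/n))$. For $s=O(\log n)$ we then have $L_D(s)\leq s+1$. Moreover, any $\lceil2^k(s+2)\rceil$ disjoint clauses of width at most $k$ involve $O(\log n)$ variables, so they all hold with probability at most $2e^{-(s+2)}<2^{-s}$. Hence $M_D(s)\leq2^k(s+2)$.

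\section{Proof of Proposition~\ref{prop:strict}}
\label{app:strict}

\begin{proof}
Choose $t=\lfloor n/(k+1)\rfloor$ disjoint blocks of $k+1$ variables. Let $U$ be the uniform distribution, let $P$ be $U$ conditioned on every block having even parity, and let $D=\frac12U+\frac12P$. Since $D\geq U/2$ pointwise, $L_D(s)\leq s+1$.

Let $\psi$ be a read-once $k$-CNF formula with $N$ clauses. A clause meets at most $k$ blocks, and each of these blocks meets at most $k$ other clauses. We can therefore greedily choose at least $N/(k^2+1)$ clauses, no two of which meet the same block. Under both $U$ and $P$ these clauses are independent. Each is false with probability at least $2^{-k}$, because any $k$ bits are uniform. Thus
\[
\Sat^D_0(\psi)\leq\exp\Big(-\frac{N}{2^k(k^2+1)}\Big),
\]
and $M_D(s)\leq2^k(k^2+1)s$. The family is linearly $k$-dispersed.

Now let $n\geq k+1$, and let $\varphi$ state that the first block has odd parity and every other block has even parity. This is a $(k+1)$-CNF formula with $\Sat^D_0(\varphi)=2^{-t-1}$. Every point in the support of $P$ is one flip away from satisfying $\varphi$, so $\Sat^D_1(\varphi)\geq1/2$. By Lemma~\ref{lem:two}, applied with width $k+1$ and $\eps=1/4$, at least $2^{t+1}/3$ examples are needed.
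\end{proof}

\end{document}
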